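# Optimal error for weighted marginal queries under pure differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present the Block Mechanism, an unbiased $\epsilon$-differentially private algorithm for any weighted workload of marginals of order at most $k$. Its expected squared error is optimal among *all* $\epsilon$-differentially private algorithms, up to a factor that depends only on $k$. The factor does not depend on the number of attributes, their domain sizes, or the weights. The mechanism runs in polynomial time and never forms the data vector. We also extend the SVD bound to a family of lower bounds for the Laplace matrix mechanism. They show that a closed-form marginal strategy is optimal in that class up to $1+o(1)$ when attribute domains are large, and that the whole class can be polynomially worse than the Block Mechanism.

## 1 Introduction

Statistical agencies publish much of their data as marginals, which are tables of counts over a few attributes at a time. When many tables are released under differential privacy, one must decide how to spread the noise across them, and one would like to know that no other choice is much better.

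For Gaussian noise this question has been answered. In their work on the High-Dimensional Matrix Mechanism (HDMM), McKenna, Miklau, Hay and Machanavajjhala [1] gave a closed-form strategy for weighted marginal workloads. It attains the SVD bound [2] whenever its parameters are real. Xiao et al. [3] later found an optimal Gaussian strategy for every such workload, and Lebeda, Nikolov and Tang [4] simplified and extended their solution.

Much less is known under pure differential privacy. There HDMM uses Laplace noise and a numerical search with no optimality guarantee. On one marginal workload in [1], its root mean squared error is more than 14 times the value given by the SVD bound. Geometric mechanisms [5, 6] come within $O(\log^2 m)$ of the optimum for $m$ queries, but they work on the full domain, whose size is exponential in the number of attributes. Tight rates are known for the unweighted workload of all $k$-way marginals on binary attributes [7].

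### Overview of approach and contributions

We prove a pure privacy counterpart of the optimality theorem of [1]. It covers every weighted marginal workload, and it compares against all mechanisms, including biased and data-dependent ones.

1. **Optimality among all mechanisms (Theorem 3).** We define an explicit quantity $\Psi(\mathbf W)$ and show that the optimal error is $\Theta_k(\Psi(\mathbf W)/\epsilon^2)$. The Block Mechanism attains it in time polynomial in the sizes of the dataset and the output. For bounded $k$, this replaces the factor $O(\log^2 m)$ by a constant, and exponential time by polynomial time.
2. **A closed form for every order (Theorem 4).** A strategy given by a formula is within $O(k^5\log n_{\max})$ of the best mechanism, where $n_{\max}$ is the largest attribute size.
3. **The Laplace matrix mechanism (Theorem 5).** We give lower bounds that hold for all strategy matrices and are asymptotically exact for large attributes. For all $k$-way marginals on $d$ binary attributes, every Laplace strategy has error $\Omega_k(d^{k-1}/\log^k d)$ times that of the Block Mechanism.

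The mechanism divides the tables into groups. It measures each group with Gaussian noise, and makes the measurement purely private by adding a few fictitious records. This last step adapts Zou's sparse Laplace smoothing [8]. The new parts are the choice of groups and the matching lower bound.

### Organization

Sections 2 and 3 give background. Section 4 defines block strategies, and Section 5 selects one and states its optimality. Section 6 treats Laplace noise. Section 7 covers related work. Proofs are in the appendix.

## 2 Data model and query representation

### 2.1 Notation

There are $d$ attributes, and attribute $i$ takes $n_i\ge2$ values. The domain is $\Omega$. The data vector $\mathbf x\in\mathbb N^\Omega$ counts the occurrences of each tuple $\omega$, and $\mathbf e_\omega$ is the vector of a single record. For $R\subseteq[d]$ we use the following symbols.

| Symbol | Meaning |
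|---|---|
| $\Omega_R$, $\omega_R$ | Domain and tuple restricted to $R$ |
| $N_R$, $D_R$ | $\prod_{i\in R}n_i$ and $\prod_{i\in R}(n_i-1)$ |
| $p_R$ | $D_R/N_R$, which lies in $[2^{-\lvert R\rvert},1]$ |
| $h_i$, $h(R)$ | $\log_2 n_i$ and $\sum_{i\in R}h_i$ |
| $\mathbf M_R$ | Query matrix of the marginal on $R$ |
| $V_R$ | Tables in $\mathbb R^{\Omega_R}$ that sum to zero along each attribute of $R$ |
| $\mathbf\Pi_R$ | Orthogonal projection onto $V_R$ |

The projection $\mathbf\Pi_R$ has rank $D_R$, and its diagonal entries equal $p_R$. For numbers $a_R$ and a family $\mathcal B$ of sets, we write $a(\mathcal B)=\sum_{R\in\mathcal B}a_R$.

### 2.2 Marginal workloads and residuals

**Definition 1 (Marginal workload).** Given weights $w_S\ge0$, the workload $\mathbf W$ stacks the matrices $\sqrt{w_S}\,\mathbf M_S$ with $w_S>0$. It has $m$ rows. Its *order* $k\ge1$ is the largest size of such a set $S$. Let $\mathcal R$ be the family of all subsets of these sets. For $R\in\mathcal R$, put
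$$\lambda_R=\sum_{S\supseteq R}\frac{w_S}{N_S},\qquad a_R=D_R\sqrt{\lambda_R}.$$

**Example 1.** Our running example $\mathbf W_{d,n,k}$ gives weight 1 to every $k$-way marginal on $d$ attributes of size $n$.

Following [3], we work with the *residuals* $r_R(\mathbf x)=\mathbf\Pi_R\mathbf M_R\mathbf x$. Together they form a vector $r(\mathbf x)$ in $V=\bigoplus_{R\in\mathcal R}V_R$. We also view a table on $\Omega_R$ as a function on $\Omega$. Tables from different spaces $V_R$ are then orthogonal, so for $z\in V$,
$$\operatorname{avg}_\omega\Big(\sum_R z_R(\omega_R)\Big)^2=\sum_R\frac{\|z_R\|_2^2}{N_R}.\tag{1}$$

**Proposition 1 (Reconstruction, cf. [3]).** For $z\in V$, let $\mathbf Lz$ have the entry $\sqrt{w_S}\sum_{R\subseteq S}z_R(u_R)/N_{S\setminus R}$ in cell $u$ of marginal $S$. Then
$$\mathbf W\mathbf x=\mathbf L\,r(\mathbf x),\qquad\|\mathbf Lz\|_2^2=\sum_RN_R\lambda_R\|z_R\|_2^2.$$

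For the first identity, write the identity matrix on each attribute of $S$ as centering plus averaging, and expand the Kronecker product. The second follows from (1).

## 3 Privacy background

A mechanism $\mathcal K$ is *$\epsilon$-differentially private* if $\Pr[\mathcal K(\mathbf x)\in O]\le e^\epsilon\Pr[\mathcal K(\mathbf x')\in O]$ for every event $O$, whenever $\mathbf x-\mathbf x'=\pm\mathbf e_\omega$. The budgets of independently run mechanisms add. Throughout, $0<\epsilon\le1$.

**Definition 2 (Error).** The total squared error of $\mathcal K$ is
$$\mathrm{TSE}(\mathbf W,\mathcal K)=\sup_{\mathbf x\in\mathbb N^\Omega}\mathbb E\|\mathcal K(\mathbf x)-\mathbf W\mathbf x\|_2^2.$$
Its infimum over all $\epsilon$-differentially private mechanisms is $\mathrm{TSE}^*(\mathbf W)$.

### 3.1 The matrix mechanism

The Laplace matrix mechanism [9] answers strategy queries $\mathbf A$ with Laplace noise and multiplies the result by $\mathbf W\mathbf A^+$. Let $\|\mathbf A\|_1$ be the largest $L_1$ norm of a column of $\mathbf A$. The best error in this class is $2\,\mathrm{MM}(\mathbf W)/\epsilon^2$, where
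$$\mathrm{MM}(\mathbf W)=\inf\big\{\|\mathbf A\|_1^2\,\|\mathbf W\mathbf A^+\|_F^2:\ \mathbf W\mathbf A^+\mathbf A=\mathbf W\big\}.$$

### 3.2 Lower bounds on error

The SVD bound [2] is the squared sum of the singular values of $\mathbf W$, divided by $|\Omega|$. By Proposition 1, the nonzero singular values are $\sqrt{|\Omega|\lambda_R}$ with multiplicities $D_R$. Hence
$$\mathrm{SVDB}(\mathbf W)=a(\mathcal R)^2.$$
This is the exact optimum of the Gaussian matrix mechanism objective [3, 4], and it is a lower bound on $\mathrm{MM}(\mathbf W)$.

## 4 Block strategies for marginal query workloads

In this section we describe the `MEASURE` step.

**Definition 3 (Block).** For $C\subseteq U\subseteq[d]$, the *block* with *core* $C$ is $[C,U]=\{R\in\mathcal R:C\subseteq R\subseteq U\}$. Its *capacity* is
$$H(C,U)=1+h(U\setminus C).$$

**Algorithm 1 (Measuring a group).** The input is a family $\mathcal B\subseteq[C,U]$ and a budget $\epsilon$. Let $H=H(C,U)$.

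1. Draw $J\sim\mathrm{Poisson}(N_C)$.
2. Independently draw uniform tuples $y_1,\dots,y_J\in\Omega_U$ and Laplace weights $\xi_1,\dots,\xi_J$ of scale $4/\epsilon$. These are the fictitious records.
3. For each $R\in\mathcal B$, draw an independent standard Gaussian table $g_R$ and output
$$\mathbf\Pi_R\Big(\mathbf M_R\mathbf x+\sum_j\xi_j\mathbf e_{(y_j)_R}+\sigma_Rg_R\Big),\qquad\sigma_R^2=\frac{16H\,p_R\,a(\mathcal B)}{\epsilon^2a_R}.$$

**Definition 4 (Block strategy).** A *block strategy* is a partition of $\mathcal R$ into groups $\mathcal B$, each with an enclosing block of capacity $H_{\mathcal B}$. Its *cost* is
$$\Big(\sum_{\mathcal B}H_{\mathcal B}^{1/3}a(\mathcal B)^{2/3}\Big)^3.$$
To run it, divide $\epsilon$ in proportion to the summands, apply Algorithm 1 to each group, and apply $\mathbf L$ to the outputs.

**Theorem 1 (Privacy and error of a block strategy).** *Every block strategy is unbiased and $\epsilon$-differentially private. If its cores have at most $c$ attributes, its error is at most $48\cdot2^c\cdot\mathrm{cost}/\epsilon^2$.*

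The attributes of the core do not count toward the capacity. This matters when attribute sizes are uneven.

**Example 2.** Cross one geographic attribute of size $n$ with every pair among $d$ binary attributes. Any strategy with only empty cores costs $\Omega(nd^4\log n)$. Now place all sets that contain geography in one group, with geography as the core, and place the rest in a second group. The cost is $O(nd^5)$, however large $n$ is.

Once the marginals in $\mathcal R$ are tabulated, `MEASURE` and `RECONSTRUCT` take $O(k2^km)$ expected arithmetic operations. Indeed, a group has on average $N_C$ fictitious records, which is no more than the size of any of its tables. Only the attributes that occur in the group need to be sampled. Note also that $2^k\le|\mathcal R|\le m$.

## 5 Optimizing marginal query workloads with block strategies

### 5.1 The optimization problem

**Definition 5 (Block bound).** A vector $t\in\mathbb R_{\ge0}^{\mathcal R}$ is *admissible* if $t([C,U])\le H(C,U)$ for all $C\subseteq U$. Define
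$$\Psi(\mathbf W)=\max_{t\text{ admissible}}\Big(\sum_{R\in\mathcal R}a_R^{2/3}t_R^{1/3}\Big)^3.$$

Maximizing the same objective under the single constraint $t(\mathcal R)\le1$ gives $\mathrm{SVDB}(\mathbf W)$, by Hölder's inequality. Therefore
$$\mathrm{SVDB}(\mathbf W)\le\Psi(\mathbf W)\le(1+\log_2|\Omega|)\,\mathrm{SVDB}(\mathbf W).\tag{2}$$

### 5.2 Strategy selection

Call a block *tight* if its constraint holds with equality.

**Algorithm 2 (`SELECT`).** All sets start unfrozen.

1. Increase a clock $\tau$ from zero, keeping $t_R=\tau a_R$ for every unfrozen $R$.
2. As soon as an unfrozen $R$ lies in a tight block, freeze $t_R$. Record the time $\tau_R$ and one such block $[C_R,U_R]$.
3. When all sets are frozen, group them by the pair $(C_R,\lceil\log_2\tau_R\rceil)$. Enclose each group in $[C,U]$, where $C$ is its common core and $U$ is the union of its sets $U_R$.

**Theorem 2 (Cost of the selected strategy).** *Algorithm 2 uses $\mathrm{poly}(d,|\mathcal R|)$ arithmetic operations. It returns a block strategy of cost at most $4.3\cdot2^k\,\Psi(\mathbf W)$.*

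The *Block Mechanism* $\mathcal K_{\rm block}$ runs this strategy.

### 5.3 Optimality among all mechanisms

The following is our main result.

**Theorem 3 (Optimal error for marginal workloads).** *For every marginal workload $\mathbf W$ of order $k$ and every $0<\epsilon\le1$,*
$$\frac{\Psi(\mathbf W)}{B_k^2\,\epsilon^2}\ \le\ \mathrm{TSE}^*(\mathbf W)\ \le\ \mathrm{TSE}(\mathbf W,\mathcal K_{\rm block})\ \le\ 210\cdot4^k\,\frac{\Psi(\mathbf W)}{\epsilon^2},$$
*where $B_k=2^{O(k)}k^k$ depends only on $k$.*

The lower bound has two stages. First, from any private mechanism we derive a random function on $\Omega$ that is bounded by $5\epsilon$ everywhere. Its component in each $V_R$ is close to a Gaussian table, which is larger when the mechanism is more accurate on $R$. Second, from an admissible $t$ we build a distribution on $\Omega$ that correlates with all these tables at once. Each table contributes separately, so no logarithm is lost when the tables have very different sizes.

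### 5.4 A closed-form strategy

The constants in Theorem 3 grow quickly with $k$. For workloads of high order, a simpler strategy has a guarantee that is polynomial in $k$.

**Theorem 4 (Closed form).** *Let $b_i=\sum_{R\ni i}a_R$ for $i\in[d]$, and let $b_0=a_\emptyset$ and $h_0=1$. Then*
$$\frac1{1764\,k^5}\Big(\sum_{i=0}^db_i^{2/3}\Big)^3\ \le\ \epsilon^2\,\mathrm{TSE}^*(\mathbf W)\ \le\ 8000\Big(\sum_{i=0}^dh_i^{1/3}b_i^{2/3}\Big)^3.$$
*The upper bound is achieved with empty cores, by grouping the nonempty sets $R$ according to $\lceil\log_2\min_{i\in R}(b_i/h_i)\rceil$.*

## 6 Optimizing marginal query workloads with Laplace noise

We now return to the class of mechanisms over which HDMM searches. Put
$$E_R=\frac{a_R^2}{p_R},\qquad\Phi(\mathbf W)=\Big(\sum_RE_R^{1/3}\Big)^3.$$
For $0<\alpha\le1$, define
$$\gamma_\alpha(2)=\frac{\alpha}{2(2-\alpha)},\qquad\gamma_\alpha(n)=\frac{n-1}{n}\cdot\frac{1-(n-1)^{-\alpha}}{1-(n-1)^{\alpha-2}}\quad(n\ge3).$$

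**Theorem 5 (Bounds for the Laplace matrix mechanism).** *For every $0<\alpha\le1$,*
$$\bigg(\sum_R\Big(E_R\prod_{i\in R}\gamma_\alpha(n_i)\Big)^{\frac1{3-\alpha}}\bigg)^{3-\alpha}\le\ \mathrm{MM}(\mathbf W)\ \le\ \Phi(\mathbf W).$$
*The upper bound is achieved by the marginal strategy whose weight on $\mathbf M_R$ is proportional to $E_R^{1/3}$.*

At $\alpha=1$ the left side is the SVD bound. Smaller values of $\alpha$ give the following, where $n_{\min}=\min_in_i$.

**Corollary 1 (Near-optimality of marginal strategies).** *For every marginal workload,*
$$\frac{\Phi(\mathbf W)}{\mathrm{MM}(\mathbf W)}\le\Big(4e\max\Big\{1,\frac{\ln(ed/k)}{\ln n_{\min}}\Big\}\Big)^k.$$
*If $k$ is fixed and $\ln n_{\min}/\ln(ed)\to\infty$, the ratio tends to 1, uniformly in the weights.*

**Proposition 2 (All $k$-way marginals).** *For $\mathbf W_{d,n,k}$,*
$$\mathrm{SVDB}=\Theta_k(n^kd^{2k}),\qquad\Psi=\Theta_k\big(n^kd^{2k}\min\{d^k,\,d\log n\}\big),\qquad\Phi=\Theta_k(n^kd^{3k}).$$

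Take $n=2$. The SVD bound is of order $d^{2k}$, while every Laplace strategy has error $\Omega_k(d^{3k}/(\epsilon^2\log^kd))$. So a large gap to the SVD bound, like the one observed in [1], cannot in general be closed by a better search over strategy matrices. The Block Mechanism has error $O_k(d^{2k+1}/\epsilon^2)$.

## 7 Related Work

**Mechanisms for marginal query workloads.** Barak et al. [10] measure Fourier coefficients with Laplace noise, and HDMM [1] optimizes over weighted marginals. The methods of [3, 4], and their extension by He et al. [11], are optimal for marginals among Gaussian matrix mechanisms. We use their decomposition into residuals. Kasiviswanathan et al. [12] prove lower bounds for binary marginals. Nikolov [7] gives tight pure privacy rates for all binary marginals of constant order, with a polynomial-time algorithm for order two. We therefore claim no novelty for the optimal rate at $n=2$ in Proposition 2.

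**General mechanisms under pure privacy.** The guarantees in [5, 6] rest on volume arguments. Nikolov, Talwar and Zhang [13] bound the gap between pure and approximate privacy by the logarithm of the domain size times $\operatorname{polylog}m$. Equation (2) is consistent with this, and $\Psi$ locates each marginal workload within that range. Zou [8] makes a multiplicative weights algorithm purely private by adding Laplace noise to a few random cells of the data vector. The privacy proof for Algorithm 1 is a Gaussian case of that smoothing principle.

**Lower bounds for Laplace strategies.** For prefix queries, Arkhipov and Kalinin [14] treat factors with 0/1 entries, and Bhowmik and Hasan [15] treat arbitrary real factors. The latter also use a quasi-norm of exponent $2/3$, together with width estimates specific to prefixes. Theorem 5 uses hypercontractivity instead.

**Proof techniques.** The reduction to additive noise in Lemma 1 follows an idea from [6]. Part (c) of that lemma is the Hammersley–Chapman–Robbins argument, used for privacy in [16]. Algorithm 2 is a dual ascent in the style of Jain and Vazirani [17]. The density in Lemma 4 is a nested and truncated form of a Riesz product. The use of Markov's polynomial inequality in Theorem 4 follows Filmus et al. [18].

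## 8 Discussion and conclusions

For marginals of bounded order, we have determined the optimal error under pure differential privacy up to a constant factor, and attained it efficiently.

The results have limits. The constants are large and we ran no experiments, so we do not claim an improvement over HDMM on small schemas. Error is measured in the worst case over databases of any size, and biased mechanisms can do better when the database is known to be small. Two questions remain open: whether the factor in Theorem 3 can be made polynomial in $k$, and whether the logarithm in Corollary 1 can be removed.

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 1

**Privacy.** By composition, it suffices to analyze Algorithm 1 with budget $\epsilon$. Divide output $R$ by $\sigma_R$, so that the Gaussian noise is standard on $\bigoplus_{R\in\mathcal B}V_R$. Adding a record $\omega$ shifts the output by a vector $\zeta$ with
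$$\|\zeta\|_2^2=\sum_{R\in\mathcal B}\frac{p_R}{\sigma_R^2}=\frac{\epsilon^2}{16H}.$$
A fictitious record at $\omega_U$ with weight $\xi$ shifts it by $\xi\zeta$. The numbers of fictitious records at the tuples of $\Omega_U$ are independent Poisson variables with mean $\nu=N_C/N_U=2^{1-H}\le1$.

Condition on the fictitious records at all other tuples, and on the Gaussian noise orthogonal to $\zeta$. The remaining noise is $X\zeta/\epsilon$. Here $X$ is the sum of a Gaussian of variance $\sigma^2=16H$ and of $\mathrm{Poisson}(\nu)$ many Laplace variables of scale 4. Adding the record amounts to replacing $X$ by $X+\epsilon$. So it suffices to show that the density $f$ of $X$ satisfies $|f'|\le f$.

Write $f=e^{-\nu}\varphi+f_1$, where $\varphi$ is the Gaussian density and $f_1$ collects the cases with at least one Laplace term. Since $f_1$ is the convolution of a positive measure with the Laplace density, $|f_1'|\le f_1/4$.

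If $|z|\le\sigma^2$, then $|\varphi'(z)|\le\varphi(z)$ and we are done. Suppose $|z|>\sigma^2\ge16$. Then $z^2/(2\sigma^2)\ge|z|/2$ and $|z|e^{-|z|/4}\le\sigma^2e^{-4H}$, so
$$|\varphi'(z)|\le\frac{e^{-4H}}{\sigma\sqrt{2\pi}}e^{-|z|/4}\le\frac{e^{-4H}}{10}e^{-|z|/4}.$$
Exactly one Laplace term occurs with probability at least $\nu/e$. By Jensen's inequality and $\sigma/4\le H$,
$$f_1(z)\ge\frac{\nu}{8e}e^{-|z|/4-\sigma/4}\ge\frac{(2e)^{-H}}{4e}e^{-|z|/4}.$$
Hence $|\varphi'(z)|\le\frac34f_1(z)$, which gives $|f'(z)|\le f(z)$.

**Error.** The noise $Z_R$ in output $R$ has mean zero, and $\mathbb E\|Z_R\|_2^2=\sigma_R^2D_R+32N_Cp_R/\epsilon^2$. By Proposition 1, its contribution to the error is
$$\epsilon^{-2}\big(16H\,a_R\,a(\mathcal B)+32(N_C/D_R)\,a_R^2\big).$$
Since $D_R\ge D_C\ge2^{-|C|}N_C$, the group contributes at most $48\cdot2^{|C|}H\,a(\mathcal B)^2/\epsilon^2$. Substituting the budgets of Definition 4 and summing over groups proves the theorem. ∎

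### A.2 Proof of Theorem 2

The vector $t$ stays admissible, because every member of a tight block is frozen. The block $[R,R]$ has capacity 1, so $R$ freezes by time $1/a_R$. At the end, put
$$F=\sum_Ra_R^{2/3}t_R^{1/3}=\sum_Ra_R\tau_R^{1/3}=\sum_Rt_R\tau_R^{-2/3}.$$
Then $F^3\le\Psi(\mathbf W)$.

If $[C,U]$ and $[C,U']$ are tight, then so is $[C,U\cup U']$, because
$$t([C,U\cup U'])\ge t([C,U])+t([C,U'])-t([C,U\cap U'])\ge H(C,U\cup U').$$
So the block enclosing the group $\mathcal B$ with index $(C,\ell)$ is tight by time $2^\ell$. Its capacity is the sum of the final values $t_R$ over the block, and every $R$ in the block has $R\supseteq C$ and $\tau_R\le2^\ell$. Each $R$ has at most $2^k$ subsets $C$. Summing a geometric series gives
$$\sum_{\mathcal B}H_{\mathcal B}\,2^{-2\ell/3}\le2^k\sum_Rt_R\sum_{\ell:\,2^\ell\ge\tau_R}2^{-2\ell/3}\le\frac{2^kF}{1-2^{-2/3}}.$$
Members of $\mathcal B$ have $2^\ell<2\tau_R$, so $\sum_{\mathcal B}a(\mathcal B)2^{\ell/3}\le2^{1/3}F$. By Hölder's inequality, the cost is at most
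$$\Big(\sum_{\mathcal B}H_{\mathcal B}2^{-2\ell/3}\Big)\Big(\sum_{\mathcal B}a(\mathcal B)2^{\ell/3}\Big)^2\le4.3\cdot2^kF^3.$$

There are at most $|\mathcal R|$ freezing times. To find the next one, consider each unfrozen $R$ and each $C\subseteq R$. Maximizing $t([C,U])-H(C,U)$ over $U\supseteq R$ is a minimum cut problem on the incidence graph of sets and attributes. Its source capacities are the entries of $t$, which are nondecreasing affine functions of $\tau$. Parametric maximum flow [19] finds, in strongly polynomial time, the first $\tau$ at which the maximum is zero. ∎

### A.3 From a private mechanism to a bounded function

Fix an $\epsilon$-differentially private mechanism $\mathcal K$ with finite error.

**Lemma 1.** *There are a random $Z\in V$ and numbers $\theta_R>0$ such that:*

*(a) for every $\omega$, the laws of $Z\pm r(\mathbf e_\omega)$ are at most $e^\epsilon$ times the law of $Z$;*

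*(b) $\mathbb E\|Z_R\|_2^2=p_RD_R/\theta_R^2$, and $\sum_Ra_R^2/\theta_R^2\le\mathrm{TSE}(\mathbf W,\mathcal K)$;*

*(c) $\sum_R\theta_R^2\le3\epsilon^2$.*

*Proof.* Projecting the output onto the range of $\mathbf L$ does not increase the error, and $\mathbf L$ is injective. So we may assume $\mathcal K=\mathbf L\mathcal K'$ for a private $V$-valued mechanism $\mathcal K'$.

Let $X$ be uniform on $\{1,\dots,M\}^\Omega$, and put $Z^{(M)}=\mathcal K'(X)-r(X)$. The law of $X\mp\mathbf e_\omega$ is within total variation distance $1/M$ of the law of $X$. For continuous $f:V\to[0,1]$, privacy therefore gives
$$\mathbb Ef\big(Z^{(M)}\pm r(\mathbf e_\omega)\big)\le e^\epsilon\big(\mathbb Ef(Z^{(M)})+1/M\big).$$
Also $\mathbb E\|\mathbf LZ^{(M)}\|_2^2\le\mathrm{TSE}(\mathbf W,\mathcal K)$, so a subsequence converges weakly to some $Z$. The limit satisfies (a). By lower semicontinuity it also satisfies the same moment bound.

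By (a), the density of $Z+r(\mathbf e_\omega)$ with respect to $Z$ lies in $[e^{-\epsilon},e^\epsilon]$. For linear $f$, Cauchy–Schwarz then gives
$$f(r(\mathbf e_\omega))^2=\big(\mathbb Ef(Z+r(\mathbf e_\omega))-\mathbb Ef(Z)\big)^2\le(e^\epsilon-1)^2\,\mathbb Ef(Z)^2\le3\epsilon^2\,\mathbb Ef(Z)^2.$$
Take $f(z)=\sum_Rc_Rz_R(\omega_R)$, and average over $\omega$ using (1):
$$\Big(\sum_Rc_Rp_R\Big)^2\le3\epsilon^2\sum_Rc_R^2\,\frac{\mathbb E\|Z_R\|_2^2}{N_R}.$$
In particular each $\mathbb E\|Z_R\|_2^2$ is positive, so the first equation in (b) defines $\theta_R$. The rest of (b) follows from Proposition 1. Choosing $c_R=\theta_R^2/p_R$ gives (c). ∎

For random functions on $\Omega$, write $\langle f,g\rangle=\mathbb E\operatorname{avg}_\omega f(\omega)g(\omega)$ and $\|f\|=\langle f,f\rangle^{1/2}$. Let $g_R$ be independent standard Gaussian tables, independent of $Z$, and set
$$s_R=\operatorname{sign}(g_R),\qquad\chi_R=\theta_R\,p_R^{-1/2}\,\mathbf\Pi_Rg_R.$$
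Every entry of $\chi_R$ has variance $\theta_R^2$.

**Lemma 2.** *For every $\mathcal F\subseteq\mathcal R$ there are random tables $\phi_R\in V_R$, $R\in\mathcal F$, such that:*

*(a) the function $\phi=\sum_{R\in\mathcal F}\phi_R$ satisfies $|\phi(\omega)|\le5\epsilon$ for all $\omega$;*

*(b) $\|\phi_R\|\le\theta_R$ and $\|\phi_R-\chi_R\|\le\theta_R/4$;*

*(c) $\langle\phi_R,s_R\rangle\ge2^{-k-1}\theta_R$.*

*Proof.* All vectors in this proof have components indexed by $\mathcal F$. Put
$$G_R=\mathbf\Pi_Rg_R,\qquad Y_R=G_R+\frac{\theta_R}{4\sqrt{p_R}}Z_R,\qquad\phi_R=\mathbb E[\chi_R\mid Y].$$

For (a), fix $\omega$ and let $\zeta_R=\pm\theta_Rr_R(\mathbf e_\omega)/(4\sqrt{p_R})$, with the same sign for all $R$. By Lemma 1(c), $\|\zeta\|_2^2\le3\epsilon^2/16$. Let $q$ be the density of $Y$. Lemma 1(a) and Jensen's inequality give
$$e^\epsilon\ge\frac{q(Y-\zeta)}{q(Y)}=\mathbb E\big[e^{G\cdot\zeta-\|\zeta\|_2^2/2}\,\big|\,Y\big]\ge\exp\Big(\pm\frac{\phi(\omega)}4-\frac{3\epsilon^2}{32}\Big).$$
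Taking logarithms proves (a).

The first bound in (b) holds because conditional expectation is a contraction. For the second, $\phi_R$ is the best mean-square estimate of $\chi_R$ from $Y$. Comparing it with the estimate $\theta_Rp_R^{-1/2}Y_R$ gives
$$\|\phi_R-\chi_R\|^2\le\frac{\theta_R^4}{16p_R^2}\cdot\frac{\mathbb E\|Z_R\|_2^2}{N_R}=\frac{\theta_R^2}{16}.$$

For (c), we have $\langle\chi_R,s_R\rangle=\sqrt{2/\pi}\,\sqrt{p_R}\,\theta_R$ and $\|\mathbf\Pi_Rs_R\|=\sqrt{p_R}$. Since $\phi_R-\chi_R\in V_R$, it follows that
$$\langle\phi_R,s_R\rangle\ge\big(\sqrt{2/\pi}-\tfrac14\big)\sqrt{p_R}\,\theta_R\ge2^{-k-1}\theta_R.\qquad∎$$

### A.4 Proof of Theorem 3

The upper bound follows from Theorems 1 and 2. The lower bound needs two more lemmas.

Call $\mathcal F\subseteq\mathcal R$ *layered* if there are disjoint attribute sets $I_1,\dots,I_\kappa$, with $1\le\kappa\le k$, such that every member of $\mathcal F$ consists of one attribute from each. List the attributes of each member in this order. The prefixes of these lists form a tree. Its root is the empty prefix, and its leaves are the members of $\mathcal F$. For a node $v$, let $|v|$ be its depth, $i(v)$ its last attribute, and $\mathcal F_v$ the set of leaves at or below it.

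**Lemma 3.** *For every admissible $t$ there is a layered $\mathcal F$ such that $t(\mathcal F_v)\le2k\,h_{i(v)}$ at every non-root node, and*
$$\sum_{R\in\mathcal F}\theta_R\sqrt{t_R}\ge k^{-k-1}\sum_{R\ne\emptyset}\theta_R\sqrt{t_R}.$$

*Proof.* Fix $C$ and start with $U=[d]$. While $U\ne C$, we have
$$\sum_{i\in U\setminus C}t([C\cup\{i\},U])\le k\,t([C,U])\le2k\,h(U\setminus C).$$
So some $i\in U\setminus C$ has $t([C\cup\{i\},U])\le2kh_i$. Set $\mathrm{next}_C(R)=i$ for every $R\in[C\cup\{i\},U]$, delete $i$ from $U$, and repeat. This defines $\mathrm{next}_C(R)\in R\setminus C$ for every $R\in\mathcal R$ with $R\supsetneq C$. The sets with $\mathrm{next}_C(R)=i$ have total $t$-weight at most $2kh_i$.

Order each nonempty $R$ by the rule $i_j=\mathrm{next}_{\{i_1,\dots,i_{j-1}\}}(R)$. The sets whose order begins with a given sequence $(i_1,\dots,i_j)$ then have total $t$-weight at most $2kh_{i_j}$.

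Give each attribute an independent uniform color in $[k]$. Keep $R$ if its $j$th attribute has color $j$ for every $j$. Each $R$ is kept with probability at least $k^{-k}$. Fix a coloring that keeps at least this fraction of the sum. Finally, keep only the sets of the size $\kappa$ that contributes most. ∎

**Lemma 4.** *Let $\beta=2^{-14k-12}$, and let $\mathcal F$ be layered. Suppose $t\in[0,\beta]^{\mathcal F}$ satisfies $t(\mathcal F_v)\le\beta h_{i(v)}$ at every non-root node. Then*
$$F:=\sum_{R\in\mathcal F}\theta_R\sqrt{t_R}\le5\cdot2^{2k+2}\epsilon.$$

*Proof.* **Step 1: an extremal choice of $t$.** We may assume that $t$ maximizes $F$ under the stated constraints. Put
$$T_v=t(\mathcal F_v),\qquad\hat T_v=\min\{T_v,\beta\},\qquad\Theta_v^2=\sum_{R\in\mathcal F_v}\theta_R^2.$$
Replacing $t_R$ by $\hat T_v\theta_R^2/\Theta_v^2$ on $\mathcal F_v$ preserves the constraints. The totals at and below $v$ become at most $\beta$, and those above $v$ do not increase. Maximality therefore gives
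$$\Theta_v\hat T_v^{1/2}\le\sum_{R\in\mathcal F_v}\theta_R\sqrt{t_R}.\tag{3}$$

**Step 2: a random density.** We define functions on $\Omega$ from the leaves upward. At a leaf $R$, let $\mu_R=1+\sqrt{t_R}\,s_R$. At a non-root node $v$, let $\bar\mu_v$ be the average of $\mu_v$ over attribute $i(v)$, and put
$$\pi_v=1+\tfrac12(\mu_v-\bar\mu_v)\,\mathbb I[\bar\mu_v\le2],\qquad\Delta_v=(\mu_v-\bar\mu_v)\,\mathbb I[\bar\mu_v>2].$$
At an internal node $v$, let $\mu_v=\prod_u\pi_u$, the product over the children $u$ of $v$.

By induction, $\mu_v$ and $\pi_v$ are nonnegative and depend only on attributes that occur in $\mathcal F_v$. Each $\pi_v$ averages to 1 over attribute $i(v)$. Because $\mathcal F$ is layered, $i(u)$ does not occur in $\mathcal F_{u'}$ for any sibling $u'$ of $u$. So every $\mu_v$ has average 1. In particular, $\mu_{\rm root}$ is a probability density on $\Omega$ for every outcome of the signs.

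**Step 3: the truncation is small.** Fix $\omega$. By symmetry among attribute values, the laws of $\mu_v(\omega)$ and $\pi_v(\omega)$ do not depend on $\omega$. Both therefore have mean 1.

The variable $\mu_v(\omega)$ uses only signs from tables in $\mathcal F_v$, in cells that agree with $\omega$ on the attributes of $v$. This has two consequences:

- the factors $\pi_u(\omega)$ of siblings are independent;
- $\bar\mu_v(\omega)$ is an average of $n_{i(v)}$ independent variables, each distributed as $\mu_v(\omega)$.

Below, $\|\cdot\|_4$ is the $L^4$ norm over the signs, at the fixed $\omega$. Let $\eta_v=\|\mu_v-1\|_4$. Then $\|\mu_v-\bar\mu_v\|_4\le2\eta_v$ and $\|\pi_v-1\|_4\le\eta_v$.

Suppose $\mathbb E[Y\mid X]=0$, and put $x=\|X\|_4$ and $y=\|Y\|_4$. Then
$$\|X+Y\|_4^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2.\tag{4}$$
Write $\psi(P)=1+4\|P-1\|_4^2$. For independent $P,Q$ of mean 1, apply (4) to $P=1+(P-1)$ and to $PQ-1=(P-1)+P(Q-1)$. This gives $\|P\|_4^2\le\psi(P)$ and
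$$\psi(PQ)\le\psi(P)\big(1+16\|Q-1\|_4^2\big)\le\psi(P)\,\psi(Q)^4.$$
Hence $\ln\psi(\mu_v)\le4\sum_u\ln\psi(\mu_u)$ at internal nodes, while $\ln\psi(\mu_R)\le4t_R$ at leaves. At every non-root node we get $\ln\psi(\mu_v)\le4^kT_v$, and so
$$4\eta_v^2\le4^kT_v\,e^{4^kT_v}.$$

Let $h=h_{i(v)}\ge1$. Chebyshev's inequality gives $\Pr[\bar\mu_v>2]\le\eta_v^2\,2^{-h}$. By Cauchy–Schwarz,
$$\|\Delta_v\|^2\le4\eta_v^3\,2^{-h/2}\le\tfrac12\,8^k\,T_v^{3/2}\,e^{1.5\cdot4^kT_v}\,2^{-h/2}.$$
Since $T_v\le\beta h$, the exponential factor is at most $2^{h/4}$. Also $T_v\le h\hat T_v$, so $T_v^{3/2}\le h^{3/2}\sqrt\beta\,\hat T_v$. Finally, $h^{3/2}2^{-h/4}<6$ for all $h\ge1$. Therefore
$$\|\Delta_v\|^2\le3\cdot8^k\sqrt\beta\,\hat T_v\le2^{-4k-4}\,\hat T_v.\tag{5}$$

**Step 4: testing $\phi$ against the density.** Take the tables of Lemma 2 for $\mathcal F$, and let $\phi_v=\sum_{R\in\mathcal F_v}\phi_R$. By (1) and Lemma 2(b), $\|\phi_v\|\le\Theta_v$. At an internal node $v$ with children $u$,
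$$\langle\phi_v,\mu_v\rangle=\sum_u\langle\phi_u,\pi_u\rangle=\frac12\sum_u\big(\langle\phi_u,\mu_u\rangle-\langle\phi_u,\Delta_u\rangle\big).$$
The first equality comes from averaging out the last attributes of the siblings of $u$. The second holds because $\phi_u$ averages to zero over $i(u)$, so it is orthogonal to both 1 and $\bar\mu_u$.

At a leaf, $\langle\phi_R,\mu_R\rangle=\sqrt{t_R}\,\langle\phi_R,s_R\rangle$. Unrolling the recursion gives
$$\langle\phi,\mu_{\rm root}\rangle=2^{-\kappa}\sum_{R\in\mathcal F}\sqrt{t_R}\,\langle\phi_R,s_R\rangle-\sum_{v\ne\rm root}2^{-|v|}\langle\phi_v,\Delta_v\rangle.$$
The first term is at least $2^{-2k-1}F$, by Lemma 2(c). The families $\mathcal F_v$ at any one depth partition $\mathcal F$. So by (3) and (5), the second sum has absolute value at most $2^{-2k-2}F$. The left side is at most $5\epsilon$, by Lemma 2(a). Thus $2^{-2k-2}F\le5\epsilon$. ∎

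We can now finish the proof of Theorem 3. Let $t$ be admissible, and take $\mathcal F$ from Lemma 3. The block $[R,R]$ forces $t_R\le1$, so Lemma 4 applies to $\beta t/(2k)$. Also $\theta_\emptyset\le2\epsilon$, by Lemma 1(c). Hence
$$\sum_{R\in\mathcal R}\theta_R\sqrt{t_R}\le B_k\,\epsilon,\qquad B_k=2+5\sqrt{2k}\;2^{9k+8}k^{k+1}.$$
By Hölder's inequality and Lemma 1(b),
$$\Big(\sum_Ra_R^{2/3}t_R^{1/3}\Big)^3\le\Big(\sum_R\frac{a_R^2}{\theta_R^2}\Big)\Big(\sum_R\theta_R\sqrt{t_R}\Big)^2\le B_k^2\epsilon^2\,\mathrm{TSE}(\mathbf W,\mathcal K).$$
Maximize over $t$, and take the infimum over $\mathcal K$. ∎

### A.5 Proof of Theorem 4

Attributes with $b_i=0$ do not occur in the workload, and we omit them.

**Lower bound.** Apply Lemma 2 with $\mathcal F=\mathcal R$. Put $\phi^{(i)}=\sum_{R\ni i}\phi_R$ and $\Theta_i^2=\sum_{R\ni i}\theta_R^2$. At each $\omega$, the sum $\sum_{R\ni i}\chi_R$ is a centered Gaussian of variance $\Theta_i^2$. By (1) and Lemma 2(b), it is within $\Theta_i/4$ of $\phi^{(i)}$ in the norm $\|\cdot\|$. Hence
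$$\mathbb E\operatorname{avg}_\omega|\phi^{(i)}(\omega)|\ge\big(\sqrt{2/\pi}-\tfrac14\big)\Theta_i\ge\Theta_i/2.$$

Fix $\omega$ and $I\subseteq[d]$, and let $P(\rho)=\sum_R\rho^{|R\cap I|}\phi_R(\omega_R)$. For $\rho\in[0,1]$, this is the mean of $\phi$ after each attribute in $I$ is independently resampled with probability $1-\rho$. So $|P|\le5\epsilon$ on $[0,1]$.

Markov's inequality states that a polynomial of degree at most $k$ satisfies $|P'|\le2k^2\max_{[0,1]}|P|$ on $[0,1]$. Since $P'(1)=\sum_{i\in I}\phi^{(i)}(\omega)$, this sum has absolute value at most $10k^2\epsilon$. Treating the positive and negative terms separately gives $\sum_i|\phi^{(i)}(\omega)|\le20k^2\epsilon$.

With $\Theta_0=\theta_\emptyset\le2\epsilon$, we obtain $\sum_{i\ge0}\Theta_i\le42k^2\epsilon$. Each $R$ has at most $k$ attributes. Lemma 1(b), Cauchy–Schwarz and Hölder's inequality now give
$$k\,\mathrm{TSE}(\mathbf W,\mathcal K)\ge\sum_{i\ge0}\frac{b_i^2}{\Theta_i^2}\ge\frac{\big(\sum_{i\ge0}b_i^{2/3}\big)^3}{(42k^2\epsilon)^2}.$$

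**Upper bound.** Give $\emptyset$ its own block, of capacity 1. Let $U_\ell=\{i\in[d]:b_i/h_i>2^{\ell-1}\}$. A nonempty group $\mathcal B_\ell$ with index $\ell$ lies in $[\emptyset,U_\ell]$, whose capacity is at most $2h(U_\ell)$. Each of its members contains some $i\in U_\ell$ with $b_i\le2^\ell h_i$, so $a(\mathcal B_\ell)\le2^\ell h(U_\ell)$. Therefore
$$\sum_\ell H_{\mathcal B_\ell}^{1/3}a(\mathcal B_\ell)^{2/3}\le2^{1/3}\sum_{i\ge1}h_i\sum_{\ell:\,2^\ell<2b_i/h_i}2^{2\ell/3}\le5.5\sum_{i\ge1}h_i^{1/3}b_i^{2/3}.$$
Apply Theorem 1 with $c=0$, and note that $48\cdot5.5^3<8000$. ∎

### A.6 Proofs of Theorem 5 and Corollary 1

**Upper bound.** Stack the matrices $u_R\mathbf M_R$, where $u_R\propto E_R^{1/3}$ and $\sum_Ru_R=1$. This strategy has sensitivity 1. Estimate $r_R(\mathbf x)$ by applying $\mathbf\Pi_R/u_R$ to noisy table $R$. With unit-variance noise, Proposition 1 gives error $\sum_RE_R/u_R^2=\Phi(\mathbf W)$. Least squares reconstruction is no worse.

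**Lower bound.** The case $\alpha=1$ is the SVD bound, so let $\alpha<1$. Put $q=2/\alpha$ and $q'=2/(2-\alpha)$.

We use the following hypercontractive inequality [20]. On a uniform space with $n$ points, the operator $f\mapsto\rho f+(1-\rho)\mathbb Ef$ is a contraction from $L^{q'}$ to $L^2$ for $\rho=\rho(n)$, where
$$\rho(2)^2=\frac1{q-1},\qquad\rho(n)^2=\frac{\sinh(\ln(n-1)/q)}{\sinh(\ln(n-1)/q')}\quad(n\ge3).$$
Such contractions tensorize. So the tensor product $\mathcal T$ of these operators is a contraction from $L^{q'}(\Omega)$ to $L^2(\Omega)$, for the uniform measure. It multiplies $V_R$ by $\rho_R=\prod_{i\in R}\rho(n_i)$.

Let $\mathbf W=\mathbf B\mathbf A$ with $\|\mathbf A\|_1=1$. Regard $\tilde{\mathbf A}=\mathbf A/|\Omega|$ and $\tilde{\mathbf W}=\mathbf W/|\Omega|$ as operators from $L^2(\Omega)$ to Euclidean space. Write $\|\cdot\|_{S_p}$ for the $\ell_p$ quasi-norm of the singular values.

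The $j$th coordinate of $\tilde{\mathbf A}\mathcal Tf$ is the $L^2$ inner product of $f$ with $\mathcal TA_j$, where $A_j$ is row $j$ of $\mathbf A$. Since $q'\le2$, every positive semidefinite matrix $X$ satisfies $\operatorname{tr}X^{q'/2}\le\sum_jX_{jj}^{q'/2}$. Hence
$$\|\tilde{\mathbf A}\mathcal T\|_{S_{q'}}^{q'}\le\sum_j\|\mathcal TA_j\|_{L^2}^{q'}\le\operatorname{avg}_\omega\sum_j|A_j(\omega)|^{q'}\le1.$$
Hölder's inequality for Schatten quasi-norms, with $\frac{3-\alpha}2=\frac12+\frac1{q'}$, now gives
$$\|\tilde{\mathbf W}\mathcal T\|_{S_{2/(3-\alpha)}}\le\|\mathbf B\|_F.$$
By Proposition 1, the nonzero singular values of $\tilde{\mathbf W}\mathcal T$ are $\rho_R\sqrt{\lambda_R}$, with multiplicities $D_R$. So
$$\|\mathbf B\|_F^2\ge\Big(\sum_R\big(D_R^{3-\alpha}\rho_R^2\lambda_R\big)^{\frac1{3-\alpha}}\Big)^{3-\alpha}.$$
Finally, $E_R=D_RN_R\lambda_R$ and $(n-1)^{2-\alpha}\rho(n)^2/n=\gamma_\alpha(n)$. This proves Theorem 5. ∎

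**Corollary 1.** Suppose $0<\gamma\le1$ and $\gamma\le\gamma_\alpha(n_i)$ for all $i$. Theorem 5 and the power mean inequality give
$$\mathrm{MM}(\mathbf W)\ge\gamma^k|\mathcal R|^{-\alpha}\,\Phi(\mathbf W),\qquad\text{where }|\mathcal R|\le(ed/k)^k.$$
We have $\gamma_\alpha(n)\ge\frac14\min\{1,\alpha\ln n\}$. This is immediate for $n=2$. For $n\ge3$ it follows from $(n-1)/n\ge2/3$, from $1-e^{-x}\ge0.63\min\{1,x\}$, and from $\ln(n-1)\ge0.63\ln n$. Taking $\alpha=1/\ln(ed/k)$ proves the first claim.

For the second claim, take $\alpha=(\ln n_{\min}\cdot\ln(ed))^{-1/2}$ and $\gamma=(1-1/n_{\min})\big(1-(n_{\min}-1)^{-\alpha}\big)$. Both $|\mathcal R|^\alpha$ and $\gamma$ tend to 1. ∎

### A.7 Proof of Proposition 2

There are at most $d^j$ sets of size $j$, and each has $a_R^2\le E_R\le n^kd^{k-j}$. The $\binom dk$ sets of size $k$ have $a_R^2\ge4^{-k}n^k$. These estimates give the orders of $\mathrm{SVDB}$ and $\Phi$.

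The upper bound on $\Psi$ follows from (2) and from $\Psi\le\Phi$, which holds because admissible vectors have $t_R\le1$.

For the lower bound, let $t_R=\min\{1,d^{1-k}\log_2n\}$ on sets of size $k$, and $t_R=0$ otherwise. A block with $U=C$ has weight at most 1. A block with $|U\setminus C|=j\ge1$ contains at most $j^k$ sets of size $k$, so its weight is at most $j\log_2n$. Thus $t$ is admissible, and substituting it into Definition 5 gives the stated order. ∎
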